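\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\title{\bf Universality of the value function and of its level sets for affine control systems with quadratic cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\maketitle

\begin{abstract}
\noindent The value function of an analytic affine control system with quadratic cost is known to be subanalytic in the absence of abnormal minimizers. We ask which functions can occur on its affine sections when such minimizers are present. For every $k$ we construct one polynomial system whose value function has, among its restrictions to $k$-dimensional cubes, all positive lower semicontinuous functions. We then construct a polynomial sub-Riemannian structure in which each sphere centered at the origin has every compact subset of $\R^k$, up to homothety, as a plane section. The same holds in a Carnot group, with polynomial sections. Hence no tame category of sets contains all sub-Riemannian spheres.
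\end{abstract}

\paragraph{Key words:} optimal control, value function, abnormal minimizers, universality, sub-Riemannian spheres, Carnot groups.

\section{Introduction}
Let $f_0,\ldots,f_m$ be analytic vector fields on $\R^n$ and let $T>0$. We study the \emph{affine system} and the \emph{cost}
\begin{equation}\label{aff}
\dot\xi=f_0(\xi)+\sum_{i=1}^m u_if_i(\xi),\quad \xi(0)=0,\qquad
C(u)=\int_0^T\sum_{i=1}^m u_i^2(s)\,ds .
\end{equation}
The \emph{end-point mapping} $E$ sends a control $u\in L^2$ to $\xi(T)$. Its image is denoted by $Acc(T)$, and its critical points are called \emph{abnormal}. The \emph{value function} is $S(\xi)=\inf\{C(u): E(u)=\xi\}\in[0,+\infty]$, and its \emph{level sets} are $M_r(T)=\{S=r\}$ and $M_{\leq r}(T)=\{S\leq r\}$.

Suppose that trajectories do not explode. Tr\'elat \cite{Tr}, extending a sub-Riemannian theorem of Agrachev \cite{Ag}, proved that $S$ is continuous and subanalytic if no minimizer is abnormal; see \cite{CJT} for the genericity of this situation. Without this assumption the sets $M_{\leq r}(T)$ are still compact, so that $S$ is lower semicontinuous. Barilari and Boarotto \cite{BB} showed that $S$ is continuous on an open dense subset of the interior of $Acc(T)$. Agrachev and Lee \cite{AL} obtained continuity everywhere when the brackets of length at most 3 of $f_1,\ldots,f_m$ span the tangent space.

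What happens at the end-points of abnormal minimizers is known mainly through examples. Subanalyticity may fail \cite{LoS}, and the larger categories needed for the Martinet sphere are investigated in \cite{ABCK}, \cite{BT}. The working example of \cite{Tr} is
\begin{equation}\label{work}
\dot\xi_1=1+\xi_2^2,\qquad \dot\xi_2=u .
\end{equation}
Its level sets are not closed. They have a branch in the exp-log category, tangent to the line $\xi_1=T$ at the end-point of the abnormal minimizer. On this line $S$ is finite at one point only. This leads to the following question, which to our knowledge has not been considered. \emph{In higher dimension, what can $S$ be on such a hyperplane? More generally, which functions and which sets are affine sections of value functions and of their level sets?}

We prove that the obvious necessary conditions are sufficient, and that one polynomial system produces all the sections of a given dimension $k$. Every lower semicontinuous function $[0,1]^k\to\,]0,+\infty]$ is exactly the restriction of its value function to some cube (Theorem \ref{thmS}). The sections of $M_{\leq r}(T)$, $M_r(T)$ and $Acc(T)$ by cubes are respectively all closed sets, all $G_\delta$ sets and all $F_\sigma$ sets (Corollary \ref{corS}). For functions bounded by 1, this persists for a system in which $S$ is locally bounded and the brackets of length at most 4 of $f_1,\ldots,f_m$ span (Theorem \ref{thmfinite}).

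A sub-Riemannian distance is H\"older continuous, but its level sets turn out to be just as arbitrary. For one polynomial structure, every compact subset of $\R^k$ is homothetic to a plane section of each sphere centered at $0$ (Theorem \ref{thmSR}). In one Carnot group, every such set is a polynomial section of the unit sphere (Theorem \ref{thmG}). Thus the search for a category containing all these spheres has a negative outcome: if it is stable under the usual operations, it contains all Borel sets (Corollary \ref{corcat}).

The mechanism is the one of (\ref{work}). If the derivative of a coordinate is a sum of squares, then prescribing its final value imposes algebraic equations along the whole trajectory. Our equations force the trajectory to run through an infinite chain of bumps accumulating at time $0$, and to choose a point of a Euclidean sphere on each bump. Further equations test one inequality on each bump, and the list of inequalities is stored in the digits of finitely many coordinates of the end-point. All the choices have the same cost and the same length, which allows us to compute $S$ and the distance exactly.

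Several ingredients come from earlier work. Binary choices on accumulating bumps were used by Lerario, Rizzi and Tiberio \cite{LRT}, after Kupka \cite{Ku}, to disprove the Sard conjecture; there the bumps are built into a non-analytic coefficient and the curves are in general not minimizing. Minimizers with finitely many singular or branching points are constructed from squared constraints in \cite{CJM}, \cite{RSS}, \cite{CLN}, \cite{Hol}. From \cite{CLN} we take the relation between a coordinate and its primitive which forces a power law (a complex power here), and the corresponding integration by parts. The last step of Lemma \ref{rigid} goes back to Liu and Sussmann \cite{LS}. Storing a function in the digits of a parameter is the principle of the universal differential equation of \cite{BP}, see also \cite{Ru}; these are approximation theorems, whereas we obtain equalities.

Section 2 contains definitions and a coding of compact sets. The basic system is built in Section 3. Section 4 deals with the value function, and Section 5 with sub-Riemannian spheres.

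\section{Preliminaries}
\subsection{Triangular systems}
\begin{defi}
Polynomial vector fields $f_0,\ldots,f_m$ on $\R^n$ are \emph{triangular} if the coordinates can be ordered so that each component of each $f_i$ depends only on the preceding coordinates. The system (\ref{aff}) is \emph{strongly accessible} if the ideal generated by $f_1,\ldots,f_m$ in $\mathrm{Lie}(f_0,\ldots,f_m)$ spans $\R^n$ at every point.
\end{defi}

A triangular system is solved by successive integrations. Hence there is no explosion, forwards or backwards, and bounded sets of controls give uniformly bounded trajectories. Moreover, choosing positive integer weights for the coordinates one after the other, we can arrange that each $f_i$ strictly lowers the weighted degree of polynomials.

\begin{prop}\label{nec}
For a triangular system, every point of $Acc(T)$ is reached by a minimizing control, and the sets $M_{\leq r}(T)$ are compact. Thus $S$ is lower semicontinuous and vanishes only at $E(0)$, each $M_r(T)$ is a $G_\delta$, and $Acc(T)$ is an $F_\sigma$.
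\end{prop}

\begin{proof}
By \cite[Proposition 3.3]{Tr}, $E(u_j)\to E(u)$ whenever $u_j\to u$ weakly in $L^2$. Closed balls of $L^2$ are weakly sequentially compact and $C$ is weakly lower semicontinuous. So minimizers exist, and $M_{\leq r}(T)=E(\{C\leq r\})$ is compact. The other assertions follow.
\end{proof}

If triangular fields $f_0,\ldots,f_m$ are everywhere independent and bracket generating, they also define a \emph{sub-Riemannian structure}. A curve is horizontal if $\dot\xi=\sum_{i=0}^m u_if_i(\xi)$, its length is $\int|u|$, and the distance $d$ is the infimum of the lengths. Proposition \ref{nec}, applied to this driftless system, shows that $d(0,\xi)$ is attained.

\subsection{A coding of compact sets}
For $x\in\R^k$ set $\hat x=(x,|x|^2,1)\in\R^{k+2}$. Let $0<\theta<1$. Given a sequence $b_j=(b_j^0,\ldots,b_j^{k+2})\in\{0,1\}^{k+3}$, $j\geq0$, we define $e_j\in[-1,1]^{k+2}$ by
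\begin{equation}\label{ej}
e_j^l=(1-\theta)\sum_{i>j}\theta^i\,(b_i^l-b_j^l),\qquad 1\leq l\leq k+2 .
\end{equation}
For an integer $N\geq 1$, the sets $\{hN,\ldots,hN+N-1\}$, $h\geq0$, are called \emph{blocks}. The reader may take $N=1$ until Section \ref{seccarnot}.

\begin{lem}\label{code}
Suppose $\theta^N\geq\frac12$, and let $K\subset\R^k$ be compact. There is a sequence $(b_j)$ such that $b_j$ and $e_j$ are constant on each block, and
$$K=\{x\in\R^k:\ b_j^0\,\langle e_j,\hat x\rangle\geq0\ \text{ for all } j\}.$$
\end{lem}

\begin{proof}
Let $(c_h)_{h\geq0}$ be a sequence in the alphabet $\{0,1\}^{k+2}$ which contains every finite word. On the $h$-th block set $(b_j^1,\ldots,b_j^{k+2})=c_h$. With $\vartheta=\theta^N$, we have on this block
$$e_j=\vartheta^{h+1}e'_h,\qquad e'_h=(1-\vartheta)\sum_{i\geq0}\vartheta^ic_{h+1+i}-c_h .$$
Since $[0,1]=[0,\vartheta]\cup[1-\vartheta,1]$, every number of $[0,1]$ can be written $(1-\vartheta)\sum_{i\geq 0}\vartheta^ia_i$ with $a_i\in\{0,1\}$. Hence the $e'_h$ are dense in $[-1,1]^{k+2}$.

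On the $h$-th block set $b_j^0=1$ if $\langle e'_h,\hat y\rangle\geq0$ for all $y\in K$, and $b_j^0=0$ otherwise. The points of $K$ satisfy all the inequalities. Let $x\notin K$. For small $\varepsilon>0$, the function $y\mapsto|y-x|^2-\varepsilon$ is positive on $K$ and negative at $x$. A positive multiple of it equals $\langle e,\hat y\rangle$ with $e\in[-1,1]^{k+2}$. As $K$ is compact, any $e'_h$ close to $e$ has the same two properties, and $x$ violates the inequalities of the $h$-th block.
\end{proof}

\section{A universal affine system}\label{secsys}
\subsection{Definition of the system}
Fix $k\geq1$ and an integer $\omega\geq80$, and set
$$\lambda=4+\ii\omega,\qquad q=e^{-\pi/\omega},\qquad \theta=q^{17},\qquad R=\sqrt{2k+4}.$$
Then $\theta>\frac12$. Fix an integer $\ell\geq1$ with $\theta q^\ell<\frac12$. For instance $\omega=80$, $\ell=1$ will do, except in Section \ref{seccarnot}.

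We identify $\C$ with $\R^2$. The \emph{controlled coordinates} are
$$\zeta\in\C,\qquad w=(w_x,w_b,w_\sigma,w_\tau)\in\R^k\times\R^{k+3}\times\C\times\C ,$$
and $f_1,\ldots,f_m$ are the $m=2k+9$ corresponding real coordinate vector fields. The other coordinates are
$$t,\ \mu,\ z_1,\ z_2\in\R,\qquad Z\in\C,\qquad X\in\R^k,\qquad A,B\in\R^{k+3},$$
so that $n=5k+21$. Components in $\R^{k+3}$ are numbered from $0$ to $k+2$. Define the polynomials
$$\eta=\im\zeta,\qquad \psi=\eta^4,\qquad D=\psi B-\mu w_b,$$
$$P=|w|^2-R^2\psi^2,\qquad Q=t\zeta-(\lambda+1)Z,$$
$$W=\psi^2|w_\sigma|^2-w_b^0\Big(\psi\sum_{l=1}^kD^lw_x^l+D^{k+1}|w_x|^2+\psi^2D^{k+2}\Big),$$
$$F_1=P^2+|Q|^2,\qquad
F_2=|\psi X-\mu w_x|^2+\sum_{l=0}^{k+2}\big(w_b^l(w_b^l-\psi)\big)^2+W^2 .$$
The drift $f_0$ is the vector field which fixes $\zeta$ and $w$ and acts on the other coordinates by
\begin{equation}\label{sys}
\begin{gathered}
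\dot t=1,\qquad \dot Z=\zeta,\qquad \dot\mu=\psi,\qquad \dot X=w_x,\\
\dot B=w_b,\qquad \dot A=t^\ell w_b,\qquad \dot z_1=F_1,\qquad \dot z_2=F_2 .
\end{gathered}
\end{equation}
This system is triangular, with integer coefficients, and its control is $u=(\dot\zeta,\dot w)$.

\begin{lem}\label{brackets}
The ideal generated by $f_1,\ldots,f_m$ spans $\ker dt$ at every point. Hence $f_0,\ldots,f_m$ are bracket generating.
\end{lem}

\begin{proof}
The ideal contains all derivatives of $f_0$ of positive order with respect to the controlled coordinates. The fourth derivatives with respect to $\re w_\tau$ and to $w_b^0$ are $24\,\partial_{z_1}$ and $24(\partial_{z_1}+\partial_{z_2})$. Since no coefficient depends on $z_1,z_2$, we may now drop these two coordinates. The fourth derivative in $\eta$ then gives $\partial_\mu$. The first derivatives give the directions of $Z$ and $X$, and the fields $\partial_{B^l}+t^\ell\partial_{A^l}$. Bracketing the latter $\ell$ times with $f_0$ gives $\partial_{A^l}$.
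\end{proof}

\subsection{Sections of the accessibility set}
Let $T>0$ and $0<\beta\leq1$. Define the spiral
$$\zeta_0(t)=\beta\,(t/T)^\lambda\quad (t>0),\qquad \zeta_0(t)=0\quad(t\leq0),$$
which is of class $C^3$, and set
$$\eta_0=\im\zeta_0,\qquad \psi_0=\eta_0^4,\qquad \Gamma_0=(\zeta_0,R\psi_0),\qquad \bar\mu=\int_0^T\psi_0\,dt .$$
We always take $\beta$ so small that $(2k+1)\bar\mu\leq1$. The function $\psi_0$ is positive on the intervals $I_j=\,]Tq^{j+1},Tq^j[$, $j\geq0$, and vanishes at their ends. Since $\zeta_0(qt)=-q^4\zeta_0(t)$, we have
\begin{equation}\label{mass}
\int_{I_j}\psi_0\,dt=\bar\mu\,(1-\theta)\theta^j,\qquad
\int_{I_j}t^\ell\psi_0\,dt=(\theta q^\ell)^j\int_{I_0}t^\ell\psi_0\,dt .
\end{equation}

Let $K\subset[0,1]^k$ be compact, and let $(b_j)$ be given by Lemma \ref{code}. For $x\in\R^k$, let $\iota(x)\in\R^n$ be the point with coordinates
\begin{equation}\label{end1}
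t=T,\qquad \zeta=\beta,\qquad w=0,\qquad Z=\frac{T\beta}{\lambda+1},\qquad z_1=0,
\end{equation}
$$\mu=\bar\mu,\quad X=\bar\mu x,\quad B=\sum_jb_j\int_{I_j}\psi_0\,dt,\quad
A=\sum_jb_j\int_{I_j}t^\ell\psi_0\,dt,\quad z_2=0 .$$
Thus $\iota$ is a similarity from $\R^k$ onto a plane parallel to the plane of the coordinates $X$.

\begin{prop}\label{decode}
The point $\iota(x)$ belongs to $Acc(T)$ if and only if $x\in K$. More precisely:
\begin{enumerate}
\item Every trajectory steering $0$ to $\iota(x)$ satisfies $(\zeta,|w|)=\Gamma_0$.
\item Let $x\in K$, and let $\sigma_j,\tau_j$ be any complex numbers with
\begin{equation}\label{moduli}
|\sigma_j|^2=\bar\mu\,b_j^0\langle e_j,\hat x\rangle,\qquad
|\tau_j|^2=R^2-|x|^2-|b_j|^2-|\sigma_j|^2 .
\end{equation}
Such numbers exist, and
\begin{equation}\label{traj}
\zeta=\zeta_0,\qquad w=\psi_0\cdot(x,b_j,\sigma_j,\tau_j)\ \text{ on } I_j
\end{equation}
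defines a trajectory steering $0$ to $\iota(x)$, with $|u|=|\Gamma_0'|$.
\end{enumerate}
\end{prop}

\begin{proof}
Consider a trajectory ending at $\iota(x)$. The coordinate $t$ equals the time. Since $z_1(T)=z_2(T)=0$, each square in $F_1$ and $F_2$ vanishes on $[0,T]$. The equation $Q=0$ reads $t\dot Z=(\lambda+1)Z$. With the value of $Z(T)$, it gives $\zeta=\dot Z=\zeta_0$. Then $P=0$ gives $|w|=R\psi_0$.

For $t>0$ we have $\mu>0$, and $\psi X=\mu w_x$ means that $X/\mu$ is constant. Its final value is $x$, hence
\begin{equation}\label{wx}
w_x=\psi_0\,x .
\end{equation}
On $I_j$ the continuous function $w_b/\psi_0$ takes its values in $\{0,1\}^{k+3}$, so it is a constant $b'_j$. By (\ref{mass}), the value of $A(T)$ gives $\sum_j(\theta q^\ell)^j(b'_j-b_j)=0$. As $\theta q^\ell<\frac12$, a first nonzero term in any component would dominate the sum of the following ones. Therefore $b'_j=b_j$ for all $j$.

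By (\ref{ej}) and (\ref{mass}), we now have $B^l-\mu b_j^l=\bar\mu e_j^l$ on $I_j$ for $l\geq1$. So $D^l=\psi_0\bar\mu e_j^l$, and
\begin{equation}\label{W}
W=\psi_0^2\Big(|w_\sigma|^2-\psi_0^2\,\bar\mu\,b_j^0\langle e_j,\hat x\rangle\Big)\quad\text{on }I_j .
\end{equation}
Since $W=0$, we get $b_j^0\langle e_j,\hat x\rangle\geq0$ for all $j$, that is, $x\in K$.

Conversely let $x\in K$. The first expression in (\ref{moduli}) lies between $0$ and $(2k+1)\bar\mu\leq1$. The second one is at least $R^2-k-(k+3)-1=0$. The function $w$ in (\ref{traj}) extends by $0$ to a Lipschitz function on $[0,T]$, with $|w|=R\psi_0$ and $|\dot w|=R|\psi_0'|$. Along the associated trajectory $Z=t\zeta_0/(\lambda+1)$, $X=\mu x$, and (\ref{W}) holds. Hence $F_1=F_2=0$, and the end-point is $\iota(x)$.
\end{proof}

\begin{rem}
The set $Acc(T)$ lies in the half-space $z_1\geq0$, and $\iota(\R^k)$ lies in its boundary. As in (\ref{work}), all controls reaching this hyperplane are abnormal, with Lagrange multiplier $dz_1$.
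\end{rem}

\section{Sections of the value function and of its level sets}
\subsection{The universality theorem}
By Proposition \ref{nec}, the restriction of $S$ to a cube avoiding $E(0)$ is positive and lower semicontinuous. Our main result for affine systems is the converse.

\begin{thm}\label{thmS}
Let $k\geq1$ and $T>0$. There exists a triangular, strongly accessible system (\ref{aff}) with the following property. For every lower semicontinuous function $g:[0,1]^k\to\,]0,+\infty]$ there is an injective affine map $\iota:\R^k\to\R^n$ such that
$$S\circ\iota=g\ \text{ on }[0,1]^k,\qquad S\circ\iota=+\infty\ \text{ elsewhere}.$$
\end{thm}

\begin{cor}\label{corS}
Consider this system, and let $r>0$. As $\iota$ runs over the injective affine maps, the traces on $[0,1]^k$ of
$$\iota^{-1}(M_{\leq r}(T)),\qquad \iota^{-1}(M_r(T)),\qquad \iota^{-1}(Acc(T))$$
are exactly the closed subsets, the $G_\delta$ subsets and the $F_\sigma$ subsets of $[0,1]^k$, respectively. Neither $M_r(T)$ nor the graph of $S$ over $M_{\leq r}(T)$ is a locally finite union of locally closed sets. In particular they admit no stratification.
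\end{cor}

\begin{proof}[Proof of Corollary \ref{corS}]
The traces are of the stated types by Proposition \ref{nec}. To obtain a closed set, take $g=r$ on it and $g=+\infty$ outside. To obtain $\bigcap_{j\geq1}U_j$ with $U_j$ open, take $g=\frac r2\big(1+\sum_{j\geq1}2^{-j}\mathbf 1_{U_j}\big)$. To obtain $\bigcup_{j\geq1}K_j$ with $K_j$ closed, take $g(x)=\inf\{j:x\in K_j\}$.

In particular some segment meets $M_r(T)$ exactly at its points of irrational parameter. The same is true of the graph, if we place the segment at height $r$. A locally closed set of irrational numbers is nowhere dense in $\R$, so finitely many such sets cannot cover the irrational numbers of an interval.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmS}]
The idea is to apply Proposition \ref{decode} to the epigraph of $g$, the last coordinate being read from the cost instead of the end-point.

Take the system of Section \ref{secsys} with $k+1$ in place of $k$. Remove the coordinate $X^{k+1}$. Add two controlled coordinates $\alpha,y$ and a coordinate $Y$ with $\dot Y=y$, and replace the equation $\dot t=1$ by $\dot t=1+\alpha$. Finally, with $p(t)=t^2(T-t)^2$, replace the term $(\psi X^{k+1}-\mu w_x^{k+1})^2$ of $F_2$ by
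\begin{equation}\label{new}
\alpha^2+\big(p(t)y-p'(t)Y\big)^2+\big((p(t)+Y)\,w_x^{k+1}-\psi Y\big)^2 .
\end{equation}
The new system is triangular. It is strongly accessible by the proof of Lemma \ref{brackets}: once $z_1,z_2$ are dropped, the derivatives of $f_0$ in $y$ and $\alpha$ are $\partial_Y$ and $\partial_t$, and brackets with $\partial_t$ give the $\partial_{A^l}$.

Let $g$ be given; its infimum is positive. Choose $\beta$ so small that
$$c_0=\int_0^T|\Gamma_0'|^2dt\leq\inf g ,$$
and set $J=\int_0^T(p'')^2dt$. Define
$$K=\Big\{(x,x')\in[0,1]^k\times[0,1]:\ g(x)\leq c_0+J\Big(\frac{x'}{1-x'}\Big)^2\Big\},$$
the right-hand side being $+\infty$ for $x'=1$. This set is compact because $g$ is lower semicontinuous. For $x\in\R^k$, define $\iota(x)$ from $K$ as before, omitting $X^{k+1}$ and adding $\alpha=y=Y=0$.

Consider a control $u$ with $E(u)=\iota(x)$. Again all the squares vanish. Thus $\alpha=0$, the coordinate $t$ is the time, $(\zeta,|w|)=\Gamma_0$, and (\ref{wx}) holds for the first $k$ components. The second square in (\ref{new}) gives $Y=cp$ and $y=cp'$ for some constant $c$. The third one gives $(1+c)w_x^{k+1}=c\psi_0$. Hence $c\neq-1$ and
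$$w_x=\psi_0\cdot(x,x'),\qquad x'=\frac c{1+c}.$$
The part of the proof of Proposition \ref{decode} which follows (\ref{wx}) does not use $X$ to reach its conclusion, and it shows that $(x,x')\in K$. Therefore $x\in[0,1]^k$ and $g(x)\leq c_0+Jc^2$. Since $|\dot w|\geq\big|\frac d{dt}|w|\big|$, we obtain
$$C(u)=\int_0^T\big(|\dot\zeta|^2+|\dot w|^2+\dot y^2\big)dt\geq c_0+Jc^2\geq g(x).$$

Conversely let $x\in[0,1]^k$ with $g(x)<+\infty$. Choose $c\geq0$ such that $c_0+Jc^2=g(x)$. Then $(x,\frac c{1+c})\in K$. The trajectory (\ref{traj}) associated to this point, completed by $\alpha=0$ and $y=cp'$, annihilates (\ref{new}). It ends at $\iota(x)$, and its cost is $g(x)$.
\end{proof}

\begin{rem}
The stratifiability assumed in the tangency theorem \cite[Theorem 5.2]{Tr} is therefore not a consequence of analyticity. That theorem also assumes a unique minimizer of corank 1, and we make no claim under this extra assumption.
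\end{rem}

\subsection{Locally bounded value functions}
In Theorem \ref{thmS} the sections do not meet the interior of $Acc(T)$. This is not the cause of the phenomenon. The length 4 below is the first one not covered by the continuity theorem of \cite{AL}, and the proof uses the discontinuous example of that paper.

\begin{thm}\label{thmfinite}
Let $k\geq1$ and $T>0$. There exists a triangular system (\ref{aff}) such that:
\begin{enumerate}
\item the brackets of length at most $4$ of $f_1,\ldots,f_m$ span $\R^n$ everywhere, and $S$ is finite and locally bounded on $\R^n$;
\item every lower semicontinuous function $g:[0,1]^k\to\,]0,1]$ equals $S\circ\iota$ on $[0,1]^k$, for some injective affine map $\iota$.
\end{enumerate}
\end{thm}

\begin{proof}
To the system of Theorem \ref{thmS}, add a control field $\alpha^3\partial_v$ for each real coordinate $v$ which is not yet controlled. Three brackets with $\partial_\alpha$ give $6\,\partial_v$.

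Let a target be given. On $[0,T/3]$, move $\alpha$ linearly from $0$ to $1$, the other controls being zero. On $[2T/3,T]$, move $\alpha$ in the same way from $1$ to its prescribed value, and solve the system backwards from the target. On the hyperplane $\alpha=1$ all the other coordinates are directly controlled, so the two pieces can be joined by a segment. The resulting cost is a locally bounded function of the target.

Let $u_*$ be the control of the field $\alpha^3\partial_{z_2}$. Since $\alpha(0)=0$, we have $\|\alpha\|_\infty^2\leq2\|\alpha\|_{L^2}\|\dot\alpha\|_{L^2}$, hence
$$\Big|\int_0^T\alpha^3u_*\,ds\Big|\leq2\|\dot\alpha\|_{L^2}\|u_*\|_{L^2}\|\alpha\|_{L^2}^2\leq C(u)\|\alpha\|_{L^2}^2 .$$
As $F_2\geq\alpha^2$, we get $z_2(T)\geq(1-C(u))\|\alpha\|_{L^2}^2$. So a control of cost less than $1$ which reaches the hyperplane $z_2=0$ has $\alpha=0$, and the new fields do not act on its trajectory. Therefore the value function is unchanged at the points of this hyperplane where it was at most $1$. We conclude by Theorem \ref{thmS}.
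\end{proof}

\section{Application: sections of sub-Riemannian spheres}
\subsection{A universal sphere}
We return to the system (\ref{sys}), and declare $f_0,\ldots,f_m$ orthonormal. By Lemma \ref{brackets}, this defines a polynomial sub-Riemannian structure of rank $2k+10$ on $\R^{5k+21}$. The length of a horizontal curve is the Euclidean length of its projection $(t,\zeta,w)$.

\begin{thm}\label{thmSR}
For every $r>0$ and every compact set $K\subset[0,1]^k$, there is a similarity $\iota$ from $\R^k$ onto a plane parallel to the plane of the coordinates $X$, such that
$$d(0,\iota(x))=r\ \text{ if }x\in K,\qquad d(0,\iota(x))>r\ \text{ if }x\notin K .$$
\end{thm}

The difficulty is that $t$ may now decrease, so that $z_1=0$ at the end-point no longer implies $F_1=0$. We must show that going backwards costs more length than violating the constraints can save.

\begin{proof}
Set $v=\sqrt{1+|\Gamma_0'|^2}$. The trajectories (\ref{traj}) have length $\int_0^Tv\,dt$. This is a continuous function of $T$, lying between $T$ and $T+\int_0^T|\Gamma_0'|dt$. The last integral does not depend on $T$ and tends to $0$ with $\beta$. So for every small $\beta$ we can choose $T\in[r/2,r]$ with
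$$\int_0^Tv\,dt=r .$$

\begin{lem}\label{rigid}
Let $\beta$ be small enough, depending only on $r$ and on the system. Consider a horizontal curve of length $L\leq r$ joining $0$ to a point which satisfies (\ref{end1}). Then $L=r$, and the curve is a reparametrization of a trajectory of the affine system (\ref{sys}) on $[0,T]$.
\end{lem}

\begin{proof}[Proof of the Lemma]
The notation $\lesssim$ hides constants which depend only on $r$ and on the system. Parametrize the curve by arc length $s\in[0,L]$. A dot denotes $d/ds$, a prime denotes $d/dt$, and functions of $t$ are evaluated at $t(s)\in[-r,r]$. By triangularity the curve stays in a fixed compact set. Hence $F=\sqrt{F_1}=|(P,Q)|$ is bounded and Lipschitz in $s$, with uniform constants. On $[-r,r]$ we have $|\zeta_0^{(i)}|\lesssim\beta t_+^{4-i}$ for $i\leq2$, where $t_+=\max(t,0)$. In particular we may assume $v\leq\frac43$.

\medskip
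\noindent\emph{First step: the excess.} Set
$$\Gamma=(\zeta,|w|),\qquad V=(\dot t,\dot\Gamma),\qquad U=\frac{(1,\Gamma_0')}v,\qquad
\Ex=\int_0^L\big(1-\langle U,V\rangle\big)ds .$$
Since $|V|\leq1=|U|$, we have $0\leq\Ex\leq2r$ and
\begin{equation}\label{exc}
\int_0^L|V-U|^2ds\leq2\Ex .
\end{equation}
Let $\delta=(\delta_1,\delta_2)=\Gamma-\Gamma_0(t)\in\C\times\R$. It vanishes at $s=0$ and $s=L$. Its derivative is the image of $V$ under the linear map $(a,b)\mapsto b-a\Gamma_0'$, which annihilates $U$. So $|\dot\delta|\lesssim|V-U|$, and (\ref{exc}) gives
\begin{equation}\label{supdelta}
\sup|\delta|^2\lesssim\Ex .
\end{equation}
Moreover $\langle U,V\rangle=v\dot t+\langle\Gamma_0'/v,\dot\delta\rangle$. Setting $\kappa=(\kappa_1,\kappa_2)=(\Gamma_0'/v)'$ and integrating by parts, we find
\begin{equation}\label{ident}
\Ex=L-r+\int_0^L\langle\kappa,\delta\rangle\,\dot t\,ds .
\end{equation}

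\medskip
\noindent\emph{Second step: what can be saved.} We prove that
\begin{equation}\label{gain}
\Ex\lesssim\beta\Big(\Ex+\int_0^LF^{3/4}ds\Big).
\end{equation}
From $\psi_0'=4\eta_0^3\eta_0'$, $\psi_0''=12\eta_0^2(\eta_0')^2+4\eta_0^3\eta_0''$ and $|v'|\leq|\Gamma_0''|$, we get
$$|\kappa|\lesssim\beta t_+^2,\qquad |\kappa_2|\lesssim\beta\eta_0^2\lesssim\beta\big(\eta^2+|\delta_1|^2\big).$$
Since $\eta-\eta_0=\im\delta_1$, Taylor's formula gives
$$\delta_2=\big(|w|-R\eta^4\big)+4R\eta_0^3\im\delta_1+O(|\delta_1|^2).$$
Put $a=\big||w|-R\eta^4\big|$ and $b=|w|+R\eta^4$. Then $a\leq b\lesssim1$ and $ab=|P|$, so that
$$\eta^2a\leq b^{1/2}a\leq(ab)^{3/4}=|P|^{3/4}.$$
Therefore, with $\Theta=\bar\kappa_1-4\ii R\eta_0^3\kappa_2$,
\begin{equation}\label{lin}
\big|\langle\kappa,\delta\rangle-\re(\Theta\delta_1)\big|\lesssim\beta\big(|P|^{3/4}+|\delta|^2\big).
\end{equation}
Here $\Theta$ is a continuous function of $t$ alone, and $|\Theta|\lesssim\beta t_+^2$.

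To treat the linear term, define $H=\chi=0$ for $t\leq0$, and for $t>0$
$$H(t)=(\lambda+1)\,t^{-\lambda-1}\int_0^t\rho^\lambda\Theta(\rho)\,d\rho,\qquad \chi=\frac{\Theta-H}t .$$
Then $|H|\lesssim\beta t_+^2$ and $|\chi|\lesssim\beta t_+$, and $H$ is of class $C^1$ with $H'=(\lambda+1)\chi$. Let $\Delta=Z-t\zeta_0(t)/(\lambda+1)$. It vanishes at $s=0$ and $s=L$, and
$$\dot\Delta=\delta_1\dot t,\qquad Q=t\delta_1-(\lambda+1)\Delta .$$
It follows that $\Theta\delta_1\dot t=\chi Q\dot t+\frac d{ds}(H\Delta)$. Hence
$$\Big|\int_0^L\Theta\delta_1\dot t\,ds\Big|\lesssim\beta\int_0^L|Q|\,ds\lesssim\beta\int_0^LF^{3/4}ds .$$
Together with (\ref{supdelta}), (\ref{ident}), (\ref{lin}) and $L\leq r$, this proves (\ref{gain}).

\medskip
\noindent\emph{Third step: what it costs.} Let $\Sigma=\{s:\dot t<\frac12\}$. The first component of $U$ is at least $\frac34$, so $|V-U|\geq\frac14$ on $\Sigma$. By (\ref{exc}), the measure of $\Sigma$ is at most $32\Ex$. Now
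$$0=z_1(L)=\int_0^LF^2\dot t\,ds\geq\frac12\int_0^LF^2ds-\frac32\int_\Sigma F^2ds .$$
With $F_*=\max F$, this gives $\int_0^LF^2ds\leq96F_*^2\Ex$. On the other hand $F$ is Lipschitz and vanishes at $s=0$. So $F\geq F_*/2$ on an interval of length $\gtrsim F_*$, and $F_*^3\lesssim\int_0^LF^2ds$. Consequently $F_*\lesssim\Ex$ and $\int_0^LF^2ds\lesssim\Ex^3$. By H\"older's inequality,
$$\int_0^LF^{3/4}ds\lesssim\Big(\int_0^LF^2ds\Big)^{3/8}\lesssim\Ex^{9/8}\lesssim\Ex .$$

Inequality (\ref{gain}) now reads $\Ex\lesssim\beta\Ex$. For small $\beta$ it forces $\Ex=0$. Then $\delta=0$, and $L=r$ by (\ref{ident}). Moreover $V=U$, so $\dot t\geq\frac34$ almost everywhere and the curve can be parametrized by $t$.
\end{proof}

Let $\iota$ be the map of Proposition \ref{decode}. By the Lemma, $d(0,\iota(x))\geq r$ for every $x\in\R^k$. If equality holds, the Lemma applied to a minimizer shows that $\iota(x)\in Acc(T)$, hence $x\in K$. Conversely, if $x\in K$, the trajectory (\ref{traj}) joins $0$ to $\iota(x)$ and has length $r$.
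\end{proof}

\begin{rem}
If $x\in K$ and $|x|^2<k$, then no $\tau_j$ vanishes. Their arguments are arbitrary, so the minimizers from $0$ to $\iota(x)$ contain an infinite-dimensional torus. We use this freedom in the next subsection.
\end{rem}

\subsection{Carnot groups}\label{seccarnot}
A \emph{Carnot group} $G$ is a simply connected nilpotent Lie group whose Lie algebra is graded and generated by its first layer. A scalar product on this layer defines a left-invariant sub-Riemannian distance $d_G$. By a \emph{polynomial embedding} $\R^k\to G$ we mean a map which is polynomial in exponential coordinates and has a polynomial left inverse.

\begin{thm}\label{thmG}
For every $k\geq1$ there is a Carnot group $G$ with the following property. For every compact set $K\subset\R^k$ there is a polynomial embedding $\jmath:\R^k\to G$ such that
$$d_G(1,\jmath(x))=1\ \text{ if }x\in K,\qquad d_G(1,\jmath(x))>1\ \text{ if }x\notin K .$$
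\end{thm}

\begin{cor}\label{corcat}
Consider a family of subsets of the Euclidean spaces which contains the semialgebraic sets and is stable under finite unions, complements, products and linear projections. Suppose that it contains the unit sphere of $G$, or one sphere centered at $0$ of the structure of Theorem \ref{thmSR}, or one level set $M_r(T)$, $r>0$, of the system of Theorem \ref{thmS}. Then it contains all Borel sets in all dimensions.
\end{cor}

\begin{proof}[Proof of Corollary \ref{corcat}]
The family is stable under polynomial preimages. So it contains the compact set $\{0\}\cup\{1/j:j\geq1\}$, and hence $\mathbb Z$. The sets definable with real parameters in $(\R,+,\cdot,\mathbb Z)$ are exactly the projective sets \cite[37.6]{Ke}, and these include the Borel sets.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmG}]
After a similarity, $K\subset[0,1]^k$. We may also assume that $K$ has nonempty interior. Indeed, it suffices to treat $(K\times\{0\})\cup([0,1]^k\times[\frac12,1])$ in $\R^{k+1}$, and to restrict $\jmath$ to $\R^k\times\{0\}$.

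We shall lift the curves (\ref{traj}) to a Carnot group. In general their end-points involve the square roots $|\sigma_j|,|\tau_j|$, and are not polynomial in $x$. The following variant of Prouhet's classical product identity provides arguments for which these square roots cancel.

\begin{lem}\label{phases}
There is an integer $N$ such that, for all $q<1$ close enough to $1$, there are complex numbers $\varphi_0,\ldots,\varphi_{N-1}$ of modulus $1$ with
$$\sum_{j=0}^{N-1}\varphi_j^{\,\nu}\varrho^j=0$$
for all integers $1\leq|\nu|\leq20$ and all $\varrho\in\{\pm q,\pm q^2,\ldots,\pm q^{561}\}$.
\end{lem}

\begin{proof}[Proof of the Lemma]
By conjugation it is enough to treat $\nu>0$. List the pairs as $(\nu_a,\varrho_a)$, $0\leq a<M$, and set $N=3^M$ and $y_a=\varrho_a^{3^a}$. If $q$ is close to $1$, then $1,|y_a|,|y_a|^2$ are the side lengths of a triangle. So there are numbers $c_{a,0},c_{a,1},c_{a,2}$ of modulus $1$ with $\sum_{i=0}^2c_{a,i}^{\nu_a}y_a^i=0$. For $j=\sum_aj_a3^a$ written in base 3, set $\varphi_j=\prod_ac_{a,j_a}$. Then
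$$\sum_j\varphi_j^{\,\nu}\varrho^j=\prod_a\sum_{i=0}^2c_{a,i}^{\,\nu}\,\varrho^{\,i3^a},$$
and the $a$-th factor vanishes for $(\nu,\varrho)=(\nu_a,\varrho_a)$.
\end{proof}

Choose $\omega$ so large that the Lemma applies and $\theta^N\geq\frac12$. Then choose $\ell$. This fixes the system (\ref{sys}), independently of $K$.

\medskip
\noindent\emph{The group.} Choose weights as in Section 2.1. Let $\mathcal P$ be the finite-dimensional space of polynomials on $\R^n$ whose weighted degree is at most the largest weight. It contains the coordinates, and the $f_i$ act on it by lowering the degree. Let $\epsilon$ be an indeterminate. The elements $\epsilon f_0,\ldots,\epsilon f_m$ of $\mathrm{End}(\mathcal P)[\epsilon]$ generate a finite-dimensional nilpotent associative algebra, in which $\exp$ and $\log$ are given by finite sums. The Lie algebra $\mathfrak g$ which they generate is graded by the degree in $\epsilon$. So $G=\exp\mathfrak g$ is a Carnot group, in which we declare the $\epsilon f_i$ orthonormal.

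The horizontal curve from $1$ with control $(u_0,\ldots,u_m)$ solves $\dot\gamma=\gamma\cdot\epsilon\sum u_if_i$. Hence, for each real value of $\epsilon$, the operator $\gamma(s)$ is the composition of polynomials with the flow $\Phi_s^\epsilon$ of $\epsilon\sum u_if_i$. Setting $\epsilon=1$, applying the operator to the coordinates and evaluating at $0$, we obtain a polynomial map $\Pi:G\to\R^n$. It sends this curve to the horizontal curve from $0$ with the same control. Therefore
\begin{equation}\label{proj}
d(0,\Pi(\gamma))\leq d_G(1,\gamma)\qquad(\gamma\in G).
\end{equation}

\medskip
\noindent\emph{The embedding.} Code $K$ with blocks of length $N$, and take $\beta,T,\iota$ as in Theorem \ref{thmSR} with $r=1$. For $x\in K$, the moduli (\ref{moduli}) are constant on each block. Extend $(\varphi_j)$ periodically, and choose
$$\sigma_j=|\sigma_j|\,\varphi_j,\qquad \tau_j=|\tau_j|\,\varphi_j^5 .$$
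Let $\gamma_x\in G$ be the end-point of the lift of (\ref{traj}), the control being $(1,\dot\zeta,\dot w)$ on $[0,T]$. Then $\Pi(\gamma_x)=\iota(x)$ and $d_G(1,\gamma_x)\leq1$.

We claim that $\Phi_T^\epsilon(\xi)$ is a polynomial function of $(\epsilon,\xi,x)\in\R\times\R^n\times K$. Since $w(T)=0$ in (\ref{traj}), this is clear for all coordinates other than $z_1,z_2$, whose final values do not involve $\sigma_j,\tau_j$. It remains to consider the integrals of $F_1$ and $F_2$ along $s\mapsto\Phi_s^\epsilon(\xi)$.

Call \emph{monomial} a function $s^{n_1}\zeta_0(s)^{n_2}\bar\zeta_0(s)^{n_3}$, and $n_1+n_2+n_3$ its degree. A monomial has a primitive which is a constant multiple of its product by $s$. Fix a block, and let $s\in I_j$ with $j$ in this block. Since $b_j$ is constant on the block, the coordinates $t,\zeta,w_x,w_b,Z,\mu,X,B$ of $\Phi_s^\epsilon(\xi)$ are combinations of monomials of degree at most 5. The coefficients are polynomials in $(\epsilon,\xi,x)$, of bounded degree, which depend only on the block. The coordinates $w_\sigma,w_\tau$ differ from their initial values by $\epsilon\psi_0\sigma_j$ and $\epsilon\psi_0\tau_j$. Now $F_1,F_2$ do not involve $A$, have degree at most 28, and have degree at most 4 in $(w_\sigma,w_\tau)$. So along the curve they are sums of terms
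$$c(\epsilon,\xi,x)\ \sigma_j^a\bar\sigma_j^{a'}\tau_j^b\bar\tau_j^{b'}\ s^{n_1}\zeta_0^{n_2}\bar\zeta_0^{n_3},$$
where $a+a'+b+b'\leq4$, $n_1+n_2+n_3\leq140$, and the polynomial $c$ depends only on the block.

The integral of the monomial over $I_j$ is a constant times $\varrho^j$, where $\varrho=(-1)^{n_2+n_3}q^{1+n_1+4n_2+4n_3}$ is one of the numbers of Lemma \ref{phases}. The factor before the monomial is $|\sigma_j|^{a+a'}|\tau_j|^{b+b'}\varphi_j^{\,\nu}$, with $\nu=a-a'+5(b-b')$ and $|\nu|\leq20$. If $\nu\neq0$, the sum of the integrals over the block vanishes by the Lemma. If $\nu=0$, then $a=a'$ and $b=b'$, and this factor is a polynomial in $x$ by (\ref{moduli}).

Thus each block contributes a polynomial in $(\epsilon,\xi,x)$, of degree bounded independently of the block. The series of these contributions converges pointwise on a set with nonempty interior, so its sum is a polynomial. This proves the claim.

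By the claim, $x\mapsto\log\gamma_x$ is the restriction to $K$ of a polynomial map $\R^k\to\mathfrak g$. Let $\jmath$ be its exponential. The polynomial identity $\Pi\circ\jmath=\iota$ holds on $K$, hence on $\R^k$; in particular $\jmath$ is a polynomial embedding. By (\ref{proj}) and Theorem \ref{thmSR}, we have $d_G(1,\jmath(x))\geq1$, with strict inequality if $x\notin K$. If $x\in K$, then $\jmath(x)=\gamma_x$ and equality holds.
\end{proof}

\begin{rem}
We have not tried to reduce the dimensions, and the number of controls grows with $k$. Our proofs do not decide whether Theorem \ref{thmS} holds with a single input, as in (\ref{work}), or Theorem \ref{thmSR} in rank 2.
\end{rem}

\begin{thebibliography}{99}
\bibitem{Ag} A. Agrachev, Compactness for sub-Riemannian length-minimizers and subanalyticity, \emph{Rend. Sem. Mat. Univ. Politec. Torino} 56 (1998).
\bibitem{ABCK} A. Agrachev, B. Bonnard, M. Chyba, I. Kupka, Sub-Riemannian sphere in Martinet flat case, \emph{ESAIM Control Optim. Calc. Var.} 2 (1997).
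\bibitem{AL} A. Agrachev, P. Lee, Continuity of optimal control costs and its application to weak KAM theory, \emph{Calc. Var. Partial Differential Equations} 39 (2010); arXiv:0909.3826.
\bibitem{BB} D. Barilari, F. Boarotto, On the set of points of smoothness for the value function of affine optimal control problems, \emph{SIAM J. Control Optim.} 56 (2018); arXiv:1610.07556.
\bibitem{BT} B. Bonnard, E. Tr\'elat, On the role of abnormal minimizers in sub-Riemannian geometry, \emph{Ann. Fac. Sci. Toulouse Math.} 10 (2001).
\bibitem{BP} O. Bournez, A. Pouly, A universal ordinary differential equation, arXiv:1702.08328.
\bibitem{CLN} N. Cavallucci, E. Le Donne, S. Nicolussi Golo, Carnot geodesics with H\"older controls, arXiv:2610.38481.
\bibitem{Hol} \emph{Carnot geodesics with arbitrarily small H\"older exponents}, preprint, arXiv:2612.24841.
\bibitem{CJM} Y. Chitour, F. Jean, R. Monti, L. Rifford, L. Sacchelli, M. Sigalotti, A. Socionovo, Not all sub-Riemannian minimizing geodesics are smooth, arXiv:2501.18920.
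\bibitem{CJT} Y. Chitour, F. Jean, E. Tr\'elat, Singular trajectories of control-affine systems, \emph{SIAM J. Control Optim.} 47 (2008); arXiv:math/0607455.
\bibitem{Ke} A. S. Kechris, \emph{Classical Descriptive Set Theory}, Springer, 1995.
\bibitem{Ku} I. Kupka, Counterexample to the Morse--Sard theorem in the case of infinite-dimensional manifolds, \emph{Proc. Amer. Math. Soc.} 16 (1965).
\bibitem{LRT} A. Lerario, L. Rizzi, D. Tiberio, A sub-Riemannian endpoint map with no regular values, arXiv:2609.05991.
\bibitem{LS} W. Liu, H. J. Sussmann, Shortest paths for sub-Riemannian metrics on rank-two distributions, \emph{Mem. Amer. Math. Soc.} 118 (1995), no.~564.
\bibitem{LoS} S. {\L}ojasiewicz Jr., H. J. Sussmann, Some examples of reachable sets and optimal cost functions that fail to be subanalytic, \emph{SIAM J. Control Optim.} 23 (1985).
\bibitem{RSS} T. Rossi, A. J. A. Schiavoni Piazza, A. Socionovo, Interior singularity and branching of geodesics in real-analytic sub-Riemannian manifolds, arXiv:2603.23068.
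\bibitem{Ru} L. A. Rubel, A universal differential equation, \emph{Bull. Amer. Math. Soc.} 4 (1981).
\bibitem{Tr} E. Tr\'elat, Some properties of the value function and its level sets for affine control systems with quadratic cost, \emph{J. Dynam. Control Systems} 6 (2000); arXiv:math/0607424.
\end{thebibliography}

\end{document}
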